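# Sample sizes needed to estimate the variance of the raking-ratio process before the margins are known

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many observations are needed to estimate the limiting variance of the raked mean of a function bounded by 1, when the margins are not yet known and the underlying law is arbitrary. For two partitions with at most $m$ cells, raked alternately $N\le\infty$ times, the answer at any fixed accuracy below $1/2$ has exact order $m\min(N,m^2)/\log m$, uniformly in $m$ and $N$. In particular, the residual variance of a two-way additive fit takes $m^3/\log m$ observations in the worst case. The plug-in estimator needs at least a factor $\log m$ more. The optimal estimator extrapolates the learning curve of one pass of stochastic gradient descent. For arbitrary partitions and fixed $N$ the order is $m/\log m$. With three partitions the dependence on $N$ is no longer linear: at small fixed accuracy, order $\exp(c\min(\sqrt N,m))$ observations are necessary, while $m\exp(C\sqrt{N\log 2N})$ suffice for every sequence of partitions.

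*Keywords:* raking-ratio process, auxiliary information, sparse contingency tables, functional estimation, minimax bounds.

*MSC Classification:* 62G05, 62C20, 62D05, 62H17.

## Contents

1. Introduction
2. Main results
3. Results for more partitions
4. Proofs

## 1 Introduction

### 1.1 The variance of the raking-ratio process

**Presentation.** Let $X_1,X_2,\dots$ be independent with law $P$ on $(\mathcal X,\mathcal A)$. Let $\mathcal A^{(1)},\mathcal A^{(2)},\dots$ be partitions of $\mathcal X$, each with at most $m\ge2$ cells. The raking-ratio method [9] rescales the empirical measure $\mathbb P_n$ at step $k$ so that the cells of $\mathcal A^{(k)}$ get their true probabilities. Albertus and Berthet [2] proved that after $N$ steps the empirical process converges to a Gaussian process $\mathbb G^{(N)}$.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$. Let $E_k$ be the conditional expectation given $\mathcal A^{(k)}$ and let $Q_k=\mathrm{Id}-E_k$. The recursion (1.7) of [3] reads $\mathbb G^{(N)}(f)=\mathbb G^{(N-1)}(Q_Nf)$. Hence, for $N\ge1$,
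$$\sigma_N^2(P):=\operatorname{Var}\mathbb G^{(N)}(f)=\|Q_1\cdots Q_Nf\|^2.\tag{1.1}$$
We assume throughout that $|f|\le1$, so that $\sigma_N^2\in[0,1]$.

Suppose that finitely many partitions are used cyclically. Call a function *additive* if it is a sum of *effects*, each constant on the cells of one partition. By [11], $\sigma_N^2$ tends to the squared distance $\sigma_\infty^2$ from $f$ to the additive functions. Moreover $\sigma_N^2\ge\sigma_\infty^2$, because $f-Q_1\cdots Q_Nf$ is additive. For two partitions, $\sigma_\infty^2$ is the efficiency bound under known margins [6]. It is also the population residual variance of a two-way fixed effects regression.

**Motivation.** Margins come from a census or from another data holder, and they may be expensive. Albertus and Berthet [3, Corollary 4 and the following remark] observed that their raked bootstrap estimates (1.1) without using the margins. One can therefore evaluate the information before buying it. Their analysis keeps the partitions and $N$ fixed.

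Fine classifications have many cells, and raking is usually iterated many times. How large must a pilot sample then be to tell what the margins would be worth to a large survey?

**The minimax problem.** The statistician knows $f$ and the partitions, and knows nothing about $P$. Let $n_\varepsilon(m,N)$ be the least $n\ge1$ such that, whatever $\mathcal X$, $f$ and the partitions, some possibly randomized estimator based on $X_1,\dots,X_n$ satisfies
$$\sup_P\ \mathbb E\,|\hat\sigma^2-\sigma_N^2(P)|\le\varepsilon .$$
Define $n_\varepsilon^{(r)}(m,N)$ in the same way when $r$ partitions are used cyclically, allowing $N=\infty$. Only $\varepsilon<1/2$ is of interest, since the constant $1/2$ has error at most $1/2$.

### 1.2 Earlier work and main result

**One partition.** For $N=1$, (1.1) is a sum of separate contributions of the cells. Many such functionals can be estimated from order $m/\log m$ observations and no fewer. This was discovered by Valiant and Valiant [19], and developed through polynomial approximation by Jiao, Venkat, Han and Weissman [12] and Wu and Yang [21, 22]. Orlitsky, Suresh and Wu [17] showed that a species discovery curve can be extrapolated by a logarithmic factor. We regard the case $N=1$ as essentially known. With two partitions the cells interact, and $\sigma_\infty^2$ involves inverting the Laplacian of an unknown weighted graph.

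**Explained variance.** The closest regression result is that of Kong and Valiant [14]. They estimate the variance explained by the best linear predictor from fewer observations than variables, also by polynomial approximation. They need a dimension-free fourth moment condition, which indicators of small cells violate. The leave-out estimators of Kline, Saggio and Sølvsten [13] assume a correctly specified model and leverages below one. Liu, Mehta, Pal and Harchaoui [15] give a spectral description of the gain from raking with known margins, and Albertus [1] treats margins learned from other samples.

**Main result.** We prove that, for every $\varepsilon<1/2$ and uniformly in $m$ and $N\le\infty$,
$$n_\varepsilon^{(2)}(m,N)\asymp_\varepsilon\frac{m\min(N,m^2)}{\log m}.$$
We assume no lower bound on the cell probabilities, no connectivity and no additive model.

For bounded $N$, the gain can thus be estimated from a sample that misses most rows and columns. For $N=\infty$, the worst case needs far more observations than the table has entries.

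### 1.3 The estimator

**Rows and columns.** For two alternating partitions, call *rows* the cells of the one used at step $N$, and *columns* the cells of the other. Either choice will do if $N=\infty$. Label rows and columns by disjoint subsets of $\{1,\dots,2m\}$. Let $I$ and $J$ be the row and column of $X$, and let $Y=f(X)$. For $u\in\mathbb R^{2m}$ and $0\le z\le1$ put
$$\nabla u=u_I-u_J,\qquad \rho(z)=\min_u\ \mathbb E\big[(Y-\nabla u)^2+z\,u_J^2\big].\tag{1.2}$$
Then $\sigma_\infty^2=\rho(0)$. We shall see that $\sigma_N^2$ is close to a linear combination of values $\rho(z)$ with $z\asymp1/N$. The loss in (1.2) equals $|y-Bu|^2$, where $|\cdot|$ is the Euclidean norm and
$$y=(Y,0),\qquad Bu=(\nabla u,\sqrt z\,u_J).\tag{1.3}$$
Note that $\|B\|_{\rm op}^2\le 2+z\le3$.

**Extrapolating the learning curve.** Let $(B_j,y_j)$ be built from $X_j$. Start from $w_0=0$ and make one pass through the sample:
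$$e_j=y_j-B_jw_{j-1},\qquad w_j=w_{j-1}+\tfrac13B_j^\top e_j .\tag{1.4}$$
Choose an integer $1\le L\le n$ and put $k=\lfloor n/L\rfloor$. With $T_L$ the Chebyshev polynomial of degree $L$, define signed weights $a_j$ and an estimator $\hat\rho$ by
$$R(t)=\frac{1-T_L(t^k)}{kL^2(1-t)}=\sum_{j=1}^na_jt^{j-1},\qquad \hat\rho=\sum_{j=1}^na_j\langle y_j,e_j\rangle .\tag{1.5}$$
Each step of (1.4) changes only two coordinates. The weights reduce the bias to the level of a pass $L$ times longer, and multiply the bound on the standard deviation by about $3^L$. A maximum principle will allow us to take $L$ of order $\log m$.

Scoring each observation before learning from it is the idea of progressive validation [7]. Extrapolation of gradient iterates is studied in [4], and our use of Chebyshev polynomials is inspired by [22].

**Organization.** Section 2 treats two partitions and Section 3 treats more. Section 4 contains the proofs. The letters $c,C$ denote positive constants, which are absolute unless they carry subscripts.

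## 2 Main results

### 2.1 Two partitions and any number of steps

Write $\bar N=\min(N,m^2)$.

**Theorem 2.1.** *For every $\varepsilon\in(0,1/2)$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for all $m\ge2$ and $1\le N\le\infty$,*
$$c_\varepsilon\frac{m\bar N}{\log m}\ \le\ n^{(2)}_\varepsilon(m,N)\ \le\ C_\varepsilon\frac{m\bar N}{\log m}.$$

The lower bound uses laws for which $\operatorname{Var}f(X)$ is close to 1, while $\sigma_N^2$ is close either to 0 or to 1. Below the threshold one cannot even distinguish margins that remove almost all the variance from margins that remove almost none.

The plug-in estimator confuses these two cases over a longer range.

**Proposition 1.** *For every $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ with the following property. For all $m\ge2$ and $N\le\infty$, there are two partitions, a function $f$ and a law $P$ such that*
$$\sigma_N^2(P)\ge1-\varepsilon,\qquad\text{and}\qquad \mathbb E\,\sigma_N^2(\mathbb P_n)\le\varepsilon\quad\text{for all }n\le c_\varepsilon m\bar N .$$

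### 2.2 Raking to convergence

For $N=\infty$ we also find the dependence on $\varepsilon$ and on the size of the effects.

**Hypothesis (U).** *For $z=0$, some minimizer $u$ in (1.2) satisfies $|u|_\infty\le U$.*

By Lemma 3 below, every law satisfies (U) with $U=2m$.

**Theorem 2.2.** *Consider two partitions and let $1\le U\le2m$. Under (U), the estimator (1.5) with $z=0$ satisfies*
$$\mathbb E|\hat\rho-\sigma_\infty^2|\le\frac{48\,mU^2}{nL}+\frac{28\cdot3^L\,U}{\sqrt n}.\tag{2.1}$$
*If $m^{-1/2}\le\varepsilon\le1/30$, the least sample size giving error $\varepsilon$ uniformly over the laws satisfying (U) is, up to absolute constants,*
$$\frac{mU^2}{\varepsilon\log m}.$$
*In particular $n^{(2)}_\varepsilon(m,\infty)\asymp m^3/(\varepsilon\log m)$ in this range.*

The upper bound is attained with $L=\lceil(\log m)/10\rceil$, so the estimator does not need to know $U$.

### 2.3 The class $\mathcal F$

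The next statement is a counterpart of [3, Corollary 4] that is uniform in $P$, $m$ and $N$. For $N=\infty$, the covariance is the limit of the covariances of $\mathbb G^{(N)}$.

**Corollary 1.** *Let $\mathcal F$ be a pointwise measurable class of functions bounded by 1. Assume that its $L_2(Q)$ covering numbers at radius $\eta\le1$ are at most $c_0\eta^{-\nu_0}$ for every probability $Q$. For two alternating partitions, $\varepsilon\in(0,1/2)$ and $n\ge C_{\varepsilon,c_0,\nu_0}\,m\bar N/\log m$, there is an estimator $\hat C$ such that, for every $P$,*
$$\mathbb P\Big(\sup_{f,g\in\mathcal F}\big|\hat C(f,g)-\operatorname{Cov}(\mathbb G^{(N)}(f),\mathbb G^{(N)}(g))\big|>\varepsilon\Big)\le\varepsilon .$$

### 2.4 A general extrapolation inequality

These upper bounds rest on a statement about arbitrary least squares problems.

**Proposition 2.** *Let $(B_j,y_j)$ be independent copies of a random matrix and vector $(B,y)$, of any dimensions, with $\|B\|_{\rm op}^2\le3$ and $|y|\le1$. Put*
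$$\rho=\min_u\mathbb E|y-Bu|^2,\qquad \mathcal E(u)=\mathbb E|y-Bu|^2-\rho .$$
*Define $w_j$ and $\hat\rho$ by (1.4) and (1.5), and let $v_j=\mathbb Ew_j$. Suppose that $|Bv_j|\le V$ almost surely for all $j\le n$. Then, for every $u$,*
$$0\le\mathbb E\hat\rho-\rho\le2\mathcal E(u)+\frac{24|u|^2}{nL},\qquad \sqrt{\operatorname{Var}\hat\rho}\le\frac{4\cdot3^L(1+V)}{\sqrt n}.$$

## 3 Results for more partitions

### 3.1 A bounded number of steps

**Theorem 3.1.** *(i) For every finite $N$ and $m^{-1/2}\le\varepsilon\le1/30$,*
$$c\,\frac m{\varepsilon\log m}\le n_\varepsilon(m,N)\le C_N\frac m{\varepsilon\log m}.$$
*(ii) Consider $r$ partitions, and the laws for which the best additive approximation of $f$ has effects $u_1,\dots,u_r$ with $\sum_i\|u_i\|^2\le U^2$. Uniformly over these laws, $\sigma_\infty^2$ can be estimated with error $\varepsilon>0$ from $C_{r,U,\varepsilon}\,m/\log m$ observations.*

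### 3.2 A growing number of steps

The linear dependence on $N$ in Theorem 2.1 is special to two partitions.

**Theorem 3.2.** *(i) For every $\varepsilon\in(0,1/2)$, $m\ge2$ and finite $N$,*
$$n_\varepsilon(m,N)\le m\exp\big(C_\varepsilon\sqrt{N\log2N}\big).$$
*(ii) For $\varepsilon\le1/250$, $m\ge2$ and $N\le\infty$,*
$$n^{(3)}_\varepsilon(m,N)\ge\tfrac18\exp\big(c\min(\sqrt N,m)\big).$$

**Comments.** Fix $\varepsilon\le1/250$ and let $(\log m)^2\le N\le m^2$. Three partitions then cost $\exp(N^{1/2+o(1)})$ observations, and so does the worst sequence of partitions. A factor $\sqrt{\log N}$ separates our two exponents. We also do not determine the best dependence on $\varepsilon$ in Theorem 2.1 when $N$ is finite and grows.

## 4 Proofs

We write $\beta=2\cdot3^L$ and $a_{n+1}=0$.

### 4.1 Proof of Proposition 2

**Lemma 1.** *We have $\sum_ja_j=1$ and, for $t\in[0,1]$,*
$$0\le R(t)\le1,\qquad(1-t)R(t)\le\frac4{nL}.$$
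*Moreover $\max_j|a_j|\le\sum_{j=1}^n|a_j-a_{j+1}|\le\beta/n$.*

*Proof.* The polynomial $R$ has degree $kL-1<n$, and $R(1)=1$ because $T_L'(1)=L^2$. For the bounds on $R$, use
$$0\le1-T_L(x)\le\min(2,L^2(1-x)),\qquad 1-t^k\le k(1-t),\qquad k\ge n/(2L).$$
The differences $a_{j+1}-a_j$ are coefficients of $(1-t)R(t)$. By the recursion $T_{L+1}=2xT_L-T_{L-1}$, the absolute values of the coefficients of $T_L$ sum to at most $3^{L-1}$. Hence $\sum_j|a_j-a_{j+1}|\le3^L/(kL^2)\le\beta/n$. $\square$

Step 1 treats the bias. Step 2 bounds the residuals along every sample path, and Step 3 deduces the variance bound.

**Step 1.** Let $\Sigma=\mathbb EB^\top B$, $b=\mathbb EB^\top y$ and $S=\mathrm{Id}-\Sigma/3$, so that $0\preceq S\preceq\mathrm{Id}$. A minimizer $u_*$ satisfies
$$\Sigma u_*=b,\qquad \mathbb E|y|^2=\rho+u_*^\top\Sigma u_*,\qquad \mathcal E(u)=(u-u_*)^\top\Sigma(u-u_*).$$
By (1.4), $v_j=Sv_{j-1}+b/3$, and therefore
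$$v_j=(\mathrm{Id}-S^j)u_* .\tag{4.1}$$
Since $(B_j,y_j)$ is independent of $w_{j-1}$,
$$\mathbb E\langle y_j,e_j\rangle=\mathbb E|y|^2-b^\top v_{j-1}=\rho+u_*^\top\Sigma S^{j-1}u_* .$$
The bias is thus $u_*^\top\Phi u_*$ with $\Phi=\Sigma R(S)$. Lemma 1 gives $0\preceq\Phi\preceq\Sigma$ and $\Phi\preceq\frac{12}{nL}\mathrm{Id}$. Writing $u_*=(u_*-u)+u$ proves the first claim.

**Step 2.** We use a classical energy estimate [8]. As $B_jw_{j-1}=y_j-e_j$ and $|B_j^\top e_j|^2\le3|e_j|^2$,
$$3(|w_j|^2-|w_{j-1}|^2)\le2\langle y_j,e_j\rangle-|e_j|^2 .$$
Summing gives $\sum|e_j|^2\le2\sum\langle y_j,e_j\rangle$. By Cauchy–Schwarz, $\sum_{j\le n}|e_j|^2\le4n$.

**Step 3.** Let $\mathcal T_i$ be generated by the first $i$ observations. For $j>i$, the conditional expectation $\mathbb E[\langle y_j,e_j\rangle\mid\mathcal T_i]$ equals $-b^\top S^{j-1-i}w_i$ plus a constant. So $\mathbb E[\hat\rho\mid\mathcal T_i]$ is the sum of a $\mathcal T_{i-1}$-measurable variable and of
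$$\zeta_i=\langle a_iy_i-B_ih_i,\ e_i\rangle,\qquad h_i=\tfrac13\sum_{j>i}a_jS^{j-1-i}b .$$
By (4.1), $S^lb/3=v_{l+1}-v_l$. Summation by parts gives
$$h_i=\sum_{j>i}(a_j-a_{j+1})v_{j-i}.$$
Hence $|\zeta_i|\le\beta(1+V)|e_i|/n$ by Lemma 1. The martingale increments of $\hat\rho$ are $\zeta_i-\mathbb E[\zeta_i\mid\mathcal T_{i-1}]$. By Step 2,
$$\operatorname{Var}\hat\rho\le\sum_i\mathbb E\zeta_i^2\le4\beta^2(1+V)^2/n.\qquad\square$$

### 4.2 The two-way table

From here to Section 4.4, $(B,y)$ is given by (1.3).

**Lemma 2.** *There is a positive measure $\nu$ on $[0,1]$, of mass at most 1, such that for finite $N$ and $z>0$,*
$$\sigma_N^2=\int(1-x)^{N-1}d\nu(x),\qquad\rho(z)=\int\frac z{z+x}\,d\nu(x).$$
*Consequently, for all $N\le\infty$ and all $u$,*
$$\sigma_N^2\le2\,\mathbb E(Y-\nabla u)^2+2|u|_\infty^2/N.\tag{4.2}$$

*Proof.* Use the subscripts $\mathrm r$ and $\mathrm c$ for rows and columns. Let $\nu$ be the spectral measure of $g=Q_{\rm r}f$ for the operator $H=Q_{\rm r}E_{\rm c}Q_{\rm r}$. By (1.1),
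$$\sigma_N^2=\langle g,(Q_{\rm r}Q_{\rm c}Q_{\rm r})^{N-1}g\rangle=\langle g,(\mathrm{Id}-H)^{N-1}g\rangle .$$
In (1.2), minimize first over the row coordinates. This leaves the minimum of $\|g-Q_{\rm r}h\|^2+z\|h\|^2$ over functions $h$ of the column, which equals $z\langle g,(z+H)^{-1}g\rangle$.

Finally $(1-x)^{N-1}\le(1+(N-1)x)^{-1}\le2/(1+Nx)$ on $[0,1]$. Thus $\sigma_N^2\le2\rho(1/N)$, which gives (4.2). The case $N=\infty$ is immediate. $\square$

**Lemma 3.** *Let $0\le z\le1$.*

*(i) The minimizer $u_*$ of least Euclidean norm satisfies $|u_*|_\infty\le2m$.*

*(ii) For every $u$, Proposition 2 applies with $V=6|u|_\infty+3\sqrt{n\mathcal E(u)}$.*

*(iii) If $z>0$, then for every $M>0$ there is $u^M$ with $|u^M|_\infty\le M$ and $\mathcal E(u^M)\le12\exp(-M\sqrt z/3)$.*

*Proof.* (i) Consider the set formed by $0$ and the coordinates of $u_*$. Suppose that two consecutive elements $0\le t<t'$ satisfy $t'-t>1$. Subtract $t'-t-1$ from every coordinate that is at least $t'$. Each $|\nabla u_*|$ that changes becomes smaller but stays at least $1\ge|Y|$. So the loss does not increase and the norm decreases, a contradiction. The same holds on the negative side. All gaps are therefore at most 1.

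(ii) The matrix $\Sigma$ is a weighted graph Laplacian plus a nonnegative diagonal matrix, and its diagonal entries are at most 2. So $S$ has nonnegative entries and row sums at most 1. This gives the maximum principle
$$|(\mathrm{Id}-S^j)u|_\infty\le2|u|_\infty .$$
Since $(1-t^j)^2\le j(1-t)$ on $[0,1]$, we also have $|(\mathrm{Id}-S^j)(u_*-u)|^2\le j\,\mathcal E(u)$. Conclude with (4.1) and $|Bv|\le3|v|_\infty$.

(iii) We use Stampacchia's truncation method [18]. Write $u=u_*$, let $u^M$ be $u$ clipped to $[-M,M]$, and set
$$g=u-u^M,\qquad\pi(M)=\mathbb P(|u_I|>M)+\mathbb P(|u_J|>M).$$
The normal equations give $\mathbb E[\nabla u\nabla g+zu_Jg_J]=\mathbb E[Y\nabla g]$. We have $\nabla u\nabla g\ge(\nabla g)^2$ and $u_Jg_J=g_J^2+M|g_J|$. Also $\mathcal E(u^M)=\mathbb E[(\nabla g)^2+zg_J^2]$, and $\nabla g$ vanishes outside an event of probability at most $\pi(M)$. Hence
$$\mathcal E(u^M)+zM\,\mathbb E|g_J|\le\mathbb E|\nabla g|\le\sqrt{\pi(M)\,\mathcal E(u^M)} .$$
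It follows that $\mathcal E(u^M)$, $\mathbb E|\nabla g|$ and $zM\,\mathbb E|g_J|$ are all at most $\pi(M)$.

Put $s=z^{-1/2}\ge1$ and $\phi(M)=\int_M^\infty\pi=\mathbb E|g_I|+\mathbb E|g_J|$. For $M\ge s$,
$$\phi(M)\le\mathbb E|\nabla g|+2\,\mathbb E|g_J|\le3s\,\pi(M).$$
Since $\phi'=-\pi$ almost everywhere and $\pi\le2$, we get $\phi(M)\le6s\,e^{-(M-s)/(3s)}$ for $M\ge s$. For $M\ge2s$ this yields
$$\pi(M)\le\phi(M-s)/s\le12e^{-M/(3s)} .$$
For $M<2s$ the bound $\pi(M)\le12e^{-M/(3s)}$ follows from $\pi\le2$. $\square$

### 4.3 Upper bounds in Theorems 2.1 and 2.2, and Corollary 1

Step 1 treats Theorem 2.2. Steps 2 and 3 treat Theorem 2.1, and Step 4 proves the corollary.

**Step 1.** Suppose that some minimizer has $|u|_\infty\le U$, with $U\ge1$. Then $|u|^2\le2mU^2$, and Lemma 3(ii) allows $V=6U$. Proposition 2 bounds $\mathbb E|\hat\rho-\rho(z)|$ by the right side of (2.1). This holds for any $z\in[0,1]$.

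From now on take $L=\lceil(\log m)/10\rceil$, so that $3^L\le3m^{1/8}$. If $n\ge KmU^2/(\varepsilon\log m)$ and $\varepsilon\ge m^{-1/2}$, the bound is at most
$$C\varepsilon/K+C\varepsilon\,m^{-1/8}\sqrt{(\log m)/K}.$$
This is below $\varepsilon$ for a large absolute constant $K$.

**Step 2.** Let $n=\lceil Km\bar N/\log m\rceil$ with $K$ large. Let $z\in[1/(2N),1/N]$, which means $z=0$ if $N=\infty$. We claim that
$$\mathbb E|\hat\rho-\rho(z)|\le C(\log K)/\sqrt K.\tag{4.3}$$
If $N\ge m^2$, this follows from the bound in (2.1) with $U=2m$, by Lemma 3(i).

If $N<m^2$, Lemma 3(iii) gives $\mathcal E(u^M)\le12\exp(-M/(5\sqrt N))$. We use two values of $M$.

- With $M=5\sqrt N\log K$, Proposition 2 bounds the bias by $C(\log K)^2/K$.
- With $M=5\sqrt N\log n$, Lemma 3(ii) allows $V=C\sqrt N\log(Km)$. The standard deviation is then at most
$$Cm^{1/8}\log(Km)\sqrt{\frac{\log m}{Km}}\le C\frac{\log K}{\sqrt K}.$$

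This proves (4.3), and the upper bound of Theorem 2.1 for $N=\infty$.

**Step 3.** Let $N$ be finite. For $y\ge0$ put $h_N(y)=(1-y/N)_+^{N-1}$ if $N\ge2$, and $h_1(y)=\min(1,(2-y)_+)$. Lemma 2 reads
$$\sigma_N^2=\int h_N(Nx)\,d\nu(x),\qquad\rho(t/N)=\int\frac t{t+Nx}\,d\nu(x).$$

The functions $y\mapsto t/(t+y)$, for $t\in[1/2,1]$, span a dense subspace of $C_0[0,\infty)$. Indeed, if a finite signed measure annihilates them, its Stieltjes transform vanishes on an interval, hence everywhere, and the measure is zero.

The $h_N$ converge uniformly to $e^{-y}$, so they form a relatively compact subset of $C_0[0,\infty)$. There are therefore finitely many $t_l\in[1/2,1]$, depending only on $\varepsilon$, and coefficients $\gamma_{N,l}$ with
$$\sum_l|\gamma_{N,l}|\le C_\varepsilon,\qquad\sup_{y\ge0}\Big|h_N(y)-\sum_l\gamma_{N,l}\frac{t_l}{t_l+y}\Big|\le\frac\varepsilon2 .$$
So $\sigma_N^2$ is within $\varepsilon/2$ of $\sum_l\gamma_{N,l}\,\rho(t_l/N)$. Estimate each term by (1.5) and apply (4.3), with $K$ large in terms of $\varepsilon$.

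**Step 4.** Let $\eta=\varepsilon/3$. The class $\{(f-g)^2:f,g\in\mathcal F\}$ is Glivenko–Cantelli uniformly in $P$ [20, Section 2.8]. Take an empirical net from a number of observations depending only on $\eta,c_0,\nu_0$. This gives a set $\mathcal F_0\subset\mathcal F$ of size at most $D=D(\eta,c_0,\nu_0)$ and a map $f\mapsto f_0\in\mathcal F_0$. With probability at least $1-\eta$, we have $\sup_f\|f-f_0\|\le\eta$.

The $Q_k$ are contractions, so on this event replacing $(f,g)$ by $(f_0,g_0)$ changes the covariance by at most $2\eta$. Apply Theorem 2.1 to the remaining observations and to the functions $(f_0\pm g_0)/2$, with accuracy $\eta^2/(2D^2)$. By Markov's inequality the errors sum to at most $\eta$ with probability at least $1-\eta$. Polarization completes the proof. $\square$

### 4.4 Lower bounds in Theorems 2.1, 2.2 and 3.1, and Proposition 1

The priors below follow the moment matching construction of Wu and Yang [21].

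**Lemma 4.** *Let $0<\delta\le1/8$ and let $L\ge1$ be an integer. There are random variables $\xi_0,\xi_1$ in $[0,9L^2/\delta^2]$, with mean 1 and equal moments up to order $L$, such that the numbers $t_i=\mathbb E[\xi_i/(1+\xi_i)]$ satisfy $t_0\le\delta$ and $t_1\ge1/2-\delta$.*

*Proof.* Let $p$ be the best uniform approximation of degree $L$ to $h(x)=1/(1+x)$ on $[1,9L^2/\delta^2]$, and let $\Delta$ be its error. Then $|p|\le1$, so Markov's inequality for polynomials gives $|p'|\le\delta^2/4$. Thus $|p(1)-p(2/\delta)|\le\delta/2$. Since $h(1)-h(2/\delta)\ge1/2-\delta/2$, we get $2\Delta\ge1/2-\delta$.

By the Hahn–Banach and Riesz theorems, there are probabilities $\nu_0,\nu_1$ on this interval with equal moments up to order $L$ and
$$\int h\,d\nu_1-\int h\,d\nu_0=2\Delta .$$
Give $\xi_i$ the law $x^{-1}\nu_i(dx)$, completed by an atom at 0. Then $\mathbb E\xi_i=1$ and $t_i=\int h\,d\nu_i$. The claim follows because $0\le h\le1/2$. $\square$

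Step 1 builds two random tables. Step 2 shows that the sample does not reveal which prior was used. Steps 3 and 4 choose the parameters, and Step 5 treats the plug-in estimator.

**Step 1.** Take $L=\lceil2\log m\rceil$ and $d=\lfloor m/2\rfloor$. Under prior $i\in\{0,1\}$, let $\xi^{(1)},\dots,\xi^{(d)}$ be independent copies of $\xi_i$. Each table has $d$ *light rows*. Light row $j$ consists of two atoms, with masses $q\xi^{(j)}$ and $q$. The law $P$ is obtained by dividing all masses by their total $Z$. Put
$$\Gamma=q\sum_{j\le d}\frac{\xi^{(j)}}{1+\xi^{(j)}} .$$

*Table I*, with parameter $0<\theta\le1$. There is one column, and $q=\theta/(2d)$. The two atoms of a light row have $Y=1$ and $Y=-1$. One further row has mass $1-\theta$ and $Y=0$. For every $N$,
$$\sigma_N^2=4\Gamma/Z,\qquad\mathbb EZ=1,\qquad4\,\mathbb E\Gamma=2\theta t_i .\tag{4.4}$$

*Table II*, with an even integer $2\le\ell\le m$ and $0<\theta\le\ell^2/4$. Take cells $x_0,\dots,x_\ell$, which are columns for even indices and rows for odd indices. Join consecutive cells by an atom of mass $1/\ell$. On these atoms let $Y=\nabla u^0\in\{-1,1\}$, where $u^0(x_j)=j-\ell/2$. Put the two atoms of each light row in the columns $x_0$ and $x_\ell$, with $Y=0$. Set $q=\theta/(d\ell^2)$.

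Fix $D=u(x_\ell)-u(x_0)$. Before normalization, the least possible loss is $(1-D/\ell)^2$ on the path and $\Gamma D^2$ on the light rows. Minimizing over $D$ gives
$$\sigma_\infty^2=\frac1Z\cdot\frac{\ell^2\Gamma}{1+\ell^2\Gamma},\qquad\mathbb EZ=1+\frac{2\theta}{\ell^2},\qquad\ell^2\,\mathbb E\Gamma=\theta t_i .\tag{4.5}$$
The optimal $D$ lies in $[0,\ell]$, so some minimizer has $|u|_\infty\le\ell/2$.

In both tables $dq\le1/2$. Hence
$$\operatorname{Var}Z\le\frac{9L^2}{\delta^2d},\qquad \operatorname{Var}\Big(\frac{\Gamma}{dq}\Big)\le\frac1d .$$
Below, $o(1)$ refers to $m\to\infty$ with $\delta$ fixed, and is uniform in the other parameters. Bounded $m$ is covered by decreasing the constants, since sample sizes are at least 1.

**Step 2.** Let
$$n=\Big\lfloor\frac{\delta^2}{36e^2Lq}\Big\rfloor ,\tag{4.6}$$
which tends to infinity with $m$. Suppose we observe a Poisson process whose intensity is $2n$ times the masses. With probability $1-o(1)$ it has at least $n$ points. The first $n$ of them, in random order, then form a sample from $P$.

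Only the counts of the $d$ atoms with random mass depend on the prior. They are independent mixed Poisson variables, with intensities at most $\Lambda=L/(2e^2)$. Expand $e^{-\lambda}\lambda^j/j!$ in powers of $\lambda$ and use the equality of moments. For one count, the total variation distance between the two priors is at most
$$\sum_{l>L}\frac{(2\Lambda)^l}{l!}\le\sum_{l>L}e^{-l}\le m^{-2}.$$
So the two laws of the $n$-sample are at total variation distance $o(1)$.

Now suppose that, with probability $1-o(1)$, we have $\sigma_N^2\le s_0$ under prior 0 and $\sigma_N^2\ge s_1$ under prior 1. Clip any estimator to $[s_0,s_1]$ and add its two Bayes risks. This shows that its worst-case error is at least
$$(s_1-s_0)(1/2-o(1)).\tag{4.7}$$
The same holds for smaller samples.

**Step 3.** We prove the lower bound of Theorem 2.1.

If $\bar N<16/\delta^2$, use Table I with $\theta=1$. By (4.4) we may take $s_0=3\delta$ and $s_1=1-3\delta$.

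Otherwise use Table II with $\theta=\delta^{-1/2}$, and let $\ell$ be the largest even integer with $\ell^2\le\delta\bar N$. Then $\ell^2\ge\delta\bar N/4\ge4/\delta$. With probability $1-o(1)$ the following hold.

- Under prior 0, (4.2) and (4.5) give $\sigma_N^2\le2\ell^2\Gamma+\delta/2\le3\sqrt\delta$.
- Under prior 1, $\ell^2\Gamma\ge\theta/3$ and $Z\le1+\sqrt\delta$. So $\sigma_N^2\ge\sigma_\infty^2\ge1-4\sqrt\delta$.

In both cases $1/q\ge c_\delta m\bar N$. Choose $\delta$ so small that $(1-7\sqrt\delta)/2>\varepsilon$, and apply (4.6) and (4.7).

**Step 4.** Now take $\delta=1/8$ and $\theta=30\varepsilon\le1$.

For Theorem 2.2, use Table II with $\ell=2\lfloor\min(U,m/2)\rfloor\ge U/4$. All these laws satisfy (U). We have $t_0\le1/8$, $t_1\ge3/8$ and $\mathbb EZ\le3/2$. So (4.5) allows $s_1-s_0=\theta/10$, and (4.7) exceeds $\varepsilon$ for large $m$. The sample size (4.6) is at least $c\,mU^2/(\varepsilon\log m)$.

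For Theorem 3.1(i), use Table I with every partition equal to the rows. Then (4.4) allows the same separation, and (4.6) is at least $c\,m/(\varepsilon\log m)$.

**Step 5.** For Proposition 1, use the tables of Step 3 with all $\xi^{(j)}=1$. Then $\sigma_N^2(P)\ge1-4\sqrt\delta$. Let $n_j,n_j'$ be the counts of the two atoms of light row $j$, so that $\mathbb E\,n_jn_j'\le n^2q^2$.

In Table I, $\sigma_N^2(\mathbb P_n)\le\frac2n\sum_jn_jn_j'$, which has mean at most $nq$.

In Table II, apply (4.2) to $\mathbb P_n$ with the following $u$. On the path take $u=u^0$. On a light row observed in exactly one column, copy the value of that column. On the other light rows take 0. The empirical loss is at most $\frac{\ell^2}{2n}\sum_jn_jn_j'$, so
$$\mathbb E\,\sigma_N^2(\mathbb P_n)\le\theta nq+\delta/2 .$$
Since $1/q\ge c_\delta m\bar N$, it suffices to take $\delta$ small and then $c_\varepsilon$ small. $\square$

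### 4.5 Upper bounds in Theorem 3.1

Step 1 estimates one conditional expectation. Step 2 composes such estimates, and Step 3 concludes.

**Step 1.** Fix a partition with conditional expectation $E$ and cell probabilities $p_A$. Take a block of $n$ observations and a bounded function $h$. Let $w_j(A)$ be the value of $h$ at the last of $X_1,\dots,X_j$ that fell in $A$, or 0 if there is none. Define
$$\hat Eh=\sum_ja_jw_{j-1}(A)\quad\text{on }A .$$
Then $\|\hat Eh\|_\infty\le\beta\|h\|_\infty$. The mean of $\hat Eh$ is $\bar Eh$, where $\bar Eh=(1-R(1-p_A))Eh$ on $A$. The operator $\bar E$ is self-adjoint. By Lemma 1 it contracts the supremum norm, and
$$\|(\bar E-E)h\|_{L_1(P)}\le\frac{4m}{nL}\|h\|_\infty .\tag{4.8}$$

Let $g$ be bounded. Given the first $i$ observations, the conditional expectation of $\langle g,\hat Eh\rangle$ is a function of the first $i-1$ of them plus
$$P(g1_A)\,\big(w_i(A)-w_{i-1}(A)\big)\sum_{j>i}a_j(1-p_A)^{j-1-i},$$
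where $A$ is the cell of $X_i$. This term is at most $2\beta\|g\|_\infty\|h\|_\infty/n$ in absolute value. As in Section 4.1,
$$\operatorname{Var}\langle g,\hat Eh\rangle\le4\beta^2\|g\|_\infty^2\|h\|_\infty^2/n.\tag{4.9}$$

**Step 2.** To estimate $\langle f,E_1\cdots E_kf\rangle$, build $\hat E_1,\dots,\hat E_k$ from $k$ independent blocks. Then average $f\cdot\hat E_1\cdots\hat E_kf$ over one more block. There are three sources of error.

- The last averaging contributes at most $\beta^k/\sqrt n$.
- The difference $\langle f,(\hat E_1\cdots\hat E_k-\bar E_1\cdots\bar E_k)f\rangle$ is the sum over $i$ of
$$\big\langle\bar E_{i-1}\cdots\bar E_1f,\ (\hat E_i-\bar E_i)\hat E_{i+1}\cdots\hat E_kf\big\rangle .$$
Given the later blocks, each term is centered. By (4.9) its standard deviation is at most $2\beta^k/\sqrt n$.
- Replacing the $\bar E_i$ by the $E_i$ one at a time involves only functions bounded by 1. By (4.8) each replacement costs at most $4m/(nL)$.

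The expected error is therefore at most
$$\frac{4km}{nL}+\frac{(2k+1)\beta^k}{\sqrt n}.$$
For $k\le k_0$, take $L=\lceil(\log m)/(10k_0)\rceil$, so that $\beta^k\le6^{k_0}m^{1/8}$. The error becomes at most
$$C_{k_0}\Big(\frac m{n\log m}+\frac{m^{1/8}}{\sqrt n}\Big).\tag{4.10}$$

**Step 3.** Expand $\sigma_N^2=\langle f,Q_N\cdots Q_1\cdots Q_Nf\rangle$ into $2^{2N-1}$ terms of the type treated in Step 2, with $k<2N$. Part (i) follows from (4.10), as in Step 1 of Section 4.3.

For (ii), put $H=r^{-1}\sum_{i\le r}E_i$. Let $\Psi$ map $(u_1,\dots,u_r)$ to $\sum_iu_i$, so that $\Psi\Psi^*=rH$. Write $f=f_0+\Psi u$ with $Hf_0=0$ and $\|f_0\|^2=\sigma_\infty^2$. Then
$$0\le\langle f,(\mathrm{Id}-H)^kf\rangle-\sigma_\infty^2\le rU^2\sup_{0\le x\le1}x(1-x)^k\le rU^2/k .$$
Take $k=\lceil2rU^2/\varepsilon\rceil$, expand the power and apply (4.10). $\square$

### 4.6 Proof of Theorem 3.2

We use two published facts.

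**(F1)** (Franchetti [10], Móri [16]). For $1<p<\infty$, $1/p+1/p'=1$ and every real $g\in L_p(P)$,
$$\|g-Pg\|_p\le\|g\|_p\max_{0\le\alpha\le1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{1/p}\big(\alpha^{p'-1}+(1-\alpha)^{p'-1}\big)^{1/p'} .$$

**(F2)** (see Badea and Seifert [5]). A finite product $T$ of orthogonal projections on a Hilbert space satisfies $\sup_kk\|T^k(\mathrm{Id}-T)\|<\infty$.

Taking direct sums shows that, for three projections, the supremum in (F2) is bounded by an absolute constant. Steps 1 and 2 prove (i). Steps 3 and 4 prove (ii).

**Step 1.** Let $p=2+\delta$ with $0<\delta\le1$, and let $\psi(s)=\log(\alpha^s+(1-\alpha)^s)$. The logarithm of the quantity maximized in (F1) is
$$\psi(p-1)/p+\psi(p'-1)/p' .$$
We have $\psi(1)=0$, and $\psi''$ is bounded on $[1/2,2]$ uniformly in $\alpha$. The linear terms of the two Taylor expansions at 1 cancel, because $(p-2)/p+(p'-2)/p'=0$. Applying (F1) on each cell gives $\|Q_kg\|_p\le e^{C\delta^2}\|g\|_p$.

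Put $g_0=f$ and $g_k=Q_{N+1-k}g_{k-1}$. Let $[\cdot]_M$ denote clipping to $[-M,M]$. Then
$$\|g_k-[g_k]_M\|^2\le M^{-\delta}\|g_k\|_p^p\le M^{-\delta}e^{CN\delta^2}.$$
Take $\delta=\sqrt{(\log2N)/(2N)}$ and $\eta=\varepsilon/9$. There is $M\ge1$ with $\log M\le C_\varepsilon\sqrt{N\log2N}$ such that $\|g_k-[g_k]_M\|\le\eta/N$ for all $k\le N$.

**Step 2.** Use $N+1$ blocks of size $n=\lceil2mN^2M^4/\eta^2\rceil$. Let $\tilde E_k$ take the averages of block $k$ over the cells of $\mathcal A^{(N+1-k)}$, with value 0 on empty cells. A cell count $n_A$ satisfies $\mathbb E[1/\max(n_A,1)]\le2/(np_A)$. So for $|h|\le M$,
$$\mathbb E\|(\tilde E_k-E_{N+1-k})h\|^2\le2mM^2/n\le\eta^2/N^2 .$$
Define $\hat g_0=f$ and $\hat g_k=[\hat g_{k-1}-\tilde E_k\hat g_{k-1}]_M$. Clipping and the projections are contractions, so each step increases $(\mathbb E\|\hat g_k-g_k\|^2)^{1/2}$ by at most $2\eta/N$. Therefore
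$$\mathbb E\big|\|\hat g_N\|^2-\sigma_N^2\big|\le4\eta+4\eta^2\le8\eta .$$
The last block estimates $\|\hat g_N\|^2$ with error at most $M^2/\sqrt n\le\eta$. This proves (i).

**Step 3.** Let $\ell\ge1$. The space consists of $5\ell+2$ triples, and the three partitions are given by the three coordinates. Each has at most $2\ell+1$ cells. With $*$ an extra label, the following table lists the triples and defines a signed measure $\lambda$.

| Range | Triples | $\lambda$ |
|---|---|---|
| $0\le k<\ell$ | $(k,k,*)$ | $1$ |
| $0\le k<\ell$ | $(k+1,k,*)$ | $-1$ |
| $\ell\le k<2\ell$ | $(k,k,*)$ and $(k,*,k)$ | $2^{\ell-1-k}$ |
| $\ell\le k<2\ell$ | $(k+1,k,k)$ | $-2^{\ell-1-k}$ |
| | $(0,*,*)$ | $-1$ |
| | $x_*=(2\ell,*,*)$ | $2^{-\ell}$ |

Every cell has $\lambda$-measure zero, and $\sum_x\lambda(x)^2=2\ell+2$. Let $f=1$ on the second line of the table and $f=0$ elsewhere. Put $P_1(x)=\lambda(x)^2/(2\ell+2)$.

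For every additive $u$ we have $|\lambda(f-u)|=\ell$. By Cauchy–Schwarz,
$$\sigma_N^2(P_1)\ge\sigma_\infty^2(P_1)\ge\frac{\ell^2}{(5\ell+2)(2\ell+2)}\ge\frac1{28}.$$

**Step 4.** Let $P_0$ be $P_1$ conditioned to avoid $x_*$. Put $t_k=k$ for $k\le\ell$ and $t_k=\ell\,2^{k-\ell}$ for $k\ge\ell$. Define effects by
$$u_1(k)=t_k,\qquad u_2(k)=u_3(k)=-t_k,\qquad u_2(*)=u_3(*)=0 .$$
Away from $x_*$ we have $f=u_1+u_2+u_3$ and $|\lambda(x)u_i(x)|\le\ell$. Hence $\|u_i\|^2\le3\ell^2$ in $L_2(P_0)$.

Let $3\le N<\infty$, $T=Q_{N-2}Q_{N-1}Q_N$ and $k=\lfloor N/3\rfloor$. For any $h$, the norm $\|E_ih\|$ is at most the sum of the lengths of the three projection steps leading from $h$ to $T^*h$. By Pythagoras' theorem,
$$\|E_ih\|^2\le3(\|h\|^2-\|T^*h\|^2)\le6\|h\|\,\|(\mathrm{Id}-T^*)h\| .$$
Apply this to $T^{*k}h$ and use (F2). It gives $\|T^kE_i\|_{\rm op}^2\le C/k$. Therefore
$$\sigma_N^2(P_0)\le\Big(\sum_i\|T^ku_i\|\Big)^2\le C\ell^2/N .$$
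For $N=\infty$ we have $\sigma_\infty^2(P_0)=0$.

Take $\ell=\lfloor c\min(\sqrt N,m)\rfloor$ with $c$ small. If $\ell=0$ there is nothing to prove. Otherwise $2\ell+1\le m$ and $\sigma_N^2(P_0)\le1/56$. The laws of the two $n$-samples are within $n4^{-\ell}$ in total variation. If $n\le4^\ell/2$, every estimator thus has error at least $1/224>\varepsilon$ at $P_0$ or at $P_1$. This proves (ii). $\square$
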